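# How Many Sample Paths Does Signature Control Need? A Sharp Threshold for Perfect Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature scheme of Aqsha, Bank and Sánchez-Betancourt reduces a linear-quadratic (LQ) control problem to a quadratic programme built from the expected signature of a $D$-dimensional noise. We study this scheme, with the state left untruncated, when the expected signature is estimated from $n$ sample paths. It has a sharp transition as the level $M$ of the control crosses $M_*=\log n/\log(D+1)$. We assume a growth condition and a non-degeneracy condition on the noise. Both hold for fractional Brownian motion with Hurst index $H>1/4$, and with any $H$ if $D=1$. If $M\to\infty$ and $M-M_*\to-\infty$, the computed value and control converge to the optimal ones, provided that bounded controls approach the optimal value. This proviso holds for Brownian noise, additive noise and scalar states. If $M\ge M_*+\kappa\sqrt{M_*\log M_*}$, the computed value converges instead to that of a controller who knows the whole path at time zero. For fractional noise with rational $H$, a larger $\kappa$ and $M\le 2M_*$, the computed control also diverges on new paths whenever that controller's initial action is random. The transition in the value extends to nonlinear Lipschitz costs with box constraints.

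## 1. Introduction

Control problems with non-Markovian noise rarely admit a finite-dimensional dynamic programming equation. Signature methods avoid that equation by taking the control to be a linear functional of the iterated integrals of the noise [19, 3]. For linear dynamics and quadratic costs, Aqsha, Bank and Sánchez-Betancourt [1] showed that the cost of such a control is a quadratic polynomial in its coefficients, and that the noise enters only through its expected signature. They proved convergence for Brownian motion, whose expected signature is explicit.

The method is most useful where no such formula is at hand. The expected signature is then replaced by an average over simulated or observed paths, as in the fractional Brownian experiment of [1]. The convergence theory asks for a large truncation level $M$. With only $n$ paths, how large may $M$ be?

The danger is a loss of adaptedness. A signature control is non-anticipative, but its fitted coefficients depend on the entire sample. If it can recognise early which sample path it is on, it can act on the future of that path. A parameter count does not tell us when this is possible, because each path imposes a continuum of constraints and long iterated integrals are extremely small at early times.

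We locate the transition at $M_*=\log n/\log(D+1)$, up to a window of width $O(\sqrt{M_*\log M_*})$. Below the window the scheme asymptotically gains nothing from the future. Above it, the scheme acquires perfect foresight from time zero.

The main step is to construct a functional of level $M_*+o(M_*)$ that is nearly a step function on one sample path and nearly zero on all the others. A dimension count gives functionals that are superexponentially small on prescribed pieces of the sample. The difficulty is to keep them from being equally small on the piece where they are needed. We expand one of them forwards from the left end of a time interval and another backwards from its right end. The integral of their product is then given by the concatenation of two homogeneous tensors, in which no coefficients cancel.

Our results are as follows.

1. Under a growth condition on the signature, the computed value below the threshold lies asymptotically between the optimal values over square-integrable and over bounded controls. When these agree, the value and the control converge (Theorem 3.2(i)).
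2. Under an additional non-degeneracy condition, signature controls above the window approximate any square-integrable process on the sample, adapted or not (Theorem 3.9). The computed value therefore converges to the perfect-foresight value (Theorem 3.2(ii)).
3. For fractional Brownian motion with rational Hurst index and levels from above the window up to $2M_*$, the computed control diverges out of sample if the initial perfect-foresight action is random (Theorem 3.2(iii)).
4. The same transition in the value occurs for Lipschitz costs with box constraints, without linearity or convexity (Theorem 3.10).

We do not determine the behaviour inside the window. As in the main theorem of [1], the truncation level of the state is sent to infinity first.

**Related literature.** The closest work is by Reppen and Soner [23], who identified overlearning for feedback controls in discrete time. They proved that the anticipative value emerges when the hypothesis class becomes dense on a fixed sample, and they gave generalisation bounds for large samples. The phenomenon is theirs. What is new here is its location, with matching leading-order bounds, for signature controls in continuous time. The failure of empirical measures to respect information constraints is studied in [22, 2]. Glasserman and Yu [16] compare the numbers of paths and basis functions in regression Monte Carlo.

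Statistical guarantees for signature regression appear in [13, 18, 4], and for plug-in signature portfolios in [21]. The control approximation theorems of [1, 3, 20] concern exact expectations. We use the density of signature functionals [8, 9] and the integrability estimates of [7, 10]. Clipping is a standard device in nonparametric regression [17], and our dimension count follows the idea of Siegel's lemma.

Section 2 fixes notation and the assumptions on the noise. Section 3 formulates the problem and proves the results. Section 4 gives an explicit example.

## 2. Notation and assumptions for path signatures

### 2.1. Tensor algebra notation

Let $D\ge1$ and $\bar D=D+1$. Words are formed from the *time letter* $0$ and the *noise letters* $1,\dots,D$. We write $T^M$ for the span of the words of length at most $M$, and $\otimes$ for concatenation. A *unit* tensor $\ell=\sum_w\ell^w w$ satisfies $\sum_w(\ell^w)^2=1$. A tensor has *type* $(m,\nu)$ if all its words have length $m$ and exactly $\nu$ noise letters. The linear map $\ell\mapsto\ell^\dagger$ reverses each word $w$ and multiplies it by $(-1)^{|w|}$.

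Let $W$ be a continuous $\mathbb R^D$-valued process on $[0,T]$ with $W_0=0$. We assume that the signatures of the dyadic piecewise linear interpolations of $(t,W_t)$ converge almost surely, in each coordinate and uniformly over subintervals $[s,t]$. The limit $\mathbb W_{s,t}$ is a Borel function of the increments of $W$ on $[s,t]$. Set $\mathbb W_t=\mathbb W_{0,t}$ and $\mathbb W_{t,s}=\mathbb W_{s,t}^{-1}$.

The usual identities pass to the limit. Chen's identity $\mathbb W_{s,r}\otimes\mathbb W_{r,t}=\mathbb W_{s,t}$ holds for any order of the times. By the shuffle identity, a product of linear functionals of levels $M$ and $M'$ is a linear functional of level $M+M'$. Finally, for $s\le t$,

$$
\langle\ell,\mathbb W_{t,s}\rangle=\langle\ell^\dagger,\mathbb W_{s,t}\rangle,\qquad
\langle\ell\otimes0\otimes\ell',\mathbb W_{s,t}\rangle=\int_s^t\langle\ell,\mathbb W_{s,r}\rangle\langle\ell',\mathbb W_{r,t}\rangle\,dr. \tag{2.1}
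$$

### 2.2. Class of admissible noises

**(A1) Growth.** For every $\lambda>0$, the variable $S_\lambda=\sup_{s,t}\sum_w\lambda^{|w|}|\mathbb W^w_{s,t}|$ has finite moments of all orders.

**(A2) Non-degeneracy.** There are $q\ge1$ and $c_0$ with the following property. For every nonzero smooth $h$ with $h(0)=0$ and $\dot h$ compactly supported in $(0,T)$, one can write $W=W'+\zeta h$, where the real variable $\zeta$ is independent of $W'$ and has a density bounded by $c_0\|h\|_{C^q}$.

**Proposition 2.1.** *Fractional Brownian motion with independent components satisfies (A1) and (A2), with $q=2$, if $H\in(1/4,1)$, or if $D=1$ and $H\in(0,1)$.*

*Proof.* For (A1) we follow [7, 10]. It suffices to split $[0,T]$ into $\mathsf N$ intervals such that $\mathsf N$ has all exponential moments and $\sum_w\lambda^{|w|}|\mathbb W^w_{s,t}|\le C_\lambda$ within each interval. Chen's identity then gives $S_\lambda\le C_\lambda^{\mathsf N}$.

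For $H>1/4$, the interpolations converge by [11]. Use the greedy partition into intervals on which the rough path has $p$-variation at most one. Factorial decay of the signature [15] gives $C_\lambda$. By [7], $\mathbb P(\mathsf N>z)\le Ce^{-cz^\alpha}$ for some $\alpha>1$.

Now let $D=1$ and $H\le1/4$. With $t_0=s$ and $t_{m+1}=t$,

$$
\mathbb W_{s,t}^{1^{j_0}01^{j_1}\cdots01^{j_m}}=\int_{s<t_1<\dots<t_m<t}\ \prod_{i=0}^m\frac{(W_{t_{i+1}}-W_{t_i})^{j_i}}{j_i!}\,dt_1\cdots dt_m .
$$

This gives convergence of the interpolations, and it gives $C_\lambda$ on intervals of oscillation at most one. Take the greedy partition into such intervals. Let $\mathsf N'(x)$ be the largest number of non-overlapping intervals on which $x$ has oscillation at least $1/2$. Then $\mathsf N(x+h)\le1+\mathsf N'(x)+2^p\|h\|_{p\text{-var}}^p$. The Cameron–Martin space $\mathcal H$ embeds into the paths of finite $p$-variation for some $p<2$ [14]. Borell's inequality, applied to a set $\{\mathsf N'\le k\}$ of positive probability, yields the same tail bound with $\alpha=2/p$.

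For (A2), the spectral representation of $W$ gives

$$
\|h\|_{\mathcal H}^2\le C\int_{\mathbb R}|\widehat{\dot h}(z)|^2|z|^{2H-1}dz\le C\|h\|_{C^2}^2 .
$$

Projection along $h$ gives the decomposition, with $\zeta$ centred normal of variance $\|h\|_{\mathcal H}^{-2}$. ∎

## 3. Problem formulation and results

We assume (A1) throughout. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,T];\mathbb R^K)$, and $[v]_\beta$ for the coordinatewise clipping of $v$ to $[-\beta,\beta]$. Constants $C$ do not depend on $n$.

### 3.1. Algebraic expression of the empirical cost

Consider the system of [1], with state in $\mathbb R^N$, constant coefficients and deterministic $X_0$:

$$
dX_t=(b_0+b_1v_t+b_2X_t)\,dt+\sum_{d=1}^D(\sigma_0^d+\sigma_2^dX_t)\circ dW_t^d .
$$

Put $\sigma_0^0=b_0$, $\sigma_2^0=b_2$, $\sigma_2^w=\sigma_2^{w_m}\cdots\sigma_2^{w_1}$ and $\Phi_{s,t}=\sum_w\sigma_2^w\mathbb W_{s,t}^w$. For $v\in L^2([0,T];\mathbb R^K)$, the solution is defined pathwise by

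$$
X_t^v=\Phi_{0,t}X_0+\sum_{d=0}^D\sum_w\sigma_2^w\sigma_0^d\,\mathbb W_t^{dw}+\int_0^t\Phi_{s,t}b_1v_s\,ds .
$$

Its cost is

$$
\mathcal J(v,W)=\int_0^T\big(X_t^\top A(t)X_t+v_t^\top B(t)v_t+2f_1(t)^\top X_t+2f_2(t)^\top v_t\big)dt+X_T^\top EX_T+2G^\top X_T .
$$

Here $A,B,f_1,f_2$ are polynomials in $t$, and the symmetric matrices satisfy $A(t)\ge0$, $E\ge0$ and $B(t)\ge\lambda_B>0$. Expanding in $v$ gives

$$
\mathcal J(v,W)=(v,(B+Q)v)+2(g,v)+\mathcal J(0,W).
$$

The random integral operator $Q\ge0$ has a continuous kernel, and $g$ is continuous. By (A1), this kernel, $g$ and $\mathcal J(0,W)$ are bounded by a variable $\rho\ge1$ with all moments.

The *perfect-foresight control* is $y=-(B+Q)^{-1}g$. It satisfies $\|y\|\le C\rho$, and it is continuous in time because $y=-B^{-1}(g+Qy)$. Moreover,

$$
\mathcal J(v,W)=\mathcal J(y,W)+(v-y,(B+Q)(v-y)). \tag{3.1}
$$

Let $\mathcal A$ consist of the Borel functions $u_t$ of $(t,W_{\cdot\wedge t})$ with $\mathbb E\|u\|^2<\infty$, and let $J(u)=\mathbb E\mathcal J(u,W)\in(-\infty,\infty]$. Define

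$$
V^{\rm pf}=\mathbb E\mathcal J(y,W),\qquad V=\inf_{u\in\mathcal A}J(u),\qquad V^{\rm b}=\inf_{u\in\mathcal A\text{ bounded}}J(u).
$$

The functional $J$ is coercive, lower semicontinuous and strictly convex where finite, so it has a unique minimiser $u^*$. We have $V^{\rm pf}\le V\le V^{\rm b}$. By (3.1), the first inequality is strict unless $y=u^*$.

**Lemma 3.1.** *We have $V=V^{\rm b}$ if $W$ is Brownian, or if $\sigma_2^1=\dots=\sigma_2^D=0$, or if $N=1$.*

*Proof.* In the first two cases $J$ is continuous on $\mathcal A$, by the standard stability estimate for linear equations.

Let $N=1$ and $J(u)<\infty$. The part of the state due to the control is $\Phi_{0,t}Z_t$, where $Z_t=\int_0^t\Phi_{0,s}^{-1}b_1u_s\,ds$. We make three successive approximations, none of which increases $|u|$.

- Replace $u$ by $u1_{\{|Z|<k\}}$. This replaces $Z$ by $[Z]_k$ and does not increase $(u,Qu)$.
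- Switch the control off once $\int_0^t|u_s|^2ds$ reaches $m$. Then $(u,Qu)\le Ck^2\sup_t\Phi_{0,t}^2$, uniformly in $m$.
- Clip the control at level $\beta$. Then $(u,Qu)\le Cm\rho$, uniformly in $\beta$.

At each step the costs converge by dominated convergence. ∎

A *signature control* of level $M$ is $u_t=\langle\mathtt u,\mathbb W_t\rangle$ with $\mathtt u\in(T^M)^K$. By (2.1) and the shuffle identity, $\mathcal J(u,W)=\langle\mathtt J(\mathtt u),\mathbb W_T\rangle$, where $\mathtt J(\mathtt u)$ is the cost tensor of [1]. Its coefficients grow at most geometrically, so the series converges by (A1).

Let $x_1,\dots,x_n$ be independent copies of $W$. The empirical scheme computes

$$
V_{n,M}=\min_{\mathtt u\in(T^M)^K}\Big\langle\mathtt J(\mathtt u),\frac1n\sum_{i=1}^n\mathbb W_T(x_i)\Big\rangle=\min_{\mathtt u\in(T^M)^K}\frac1n\sum_{i=1}^n\mathcal J(u(x_i),x_i). \tag{3.2}
$$

Let $\hat{\mathtt u}$ be a measurable minimiser and $\hat u$ its control. Lemma 3.7 shows that, under (A2), these are the limits of the state-truncated scheme of [1]. We write $(u,v)_n=n^{-1}\sum_i(u(x_i),v(x_i))$, with seminorm $\|\cdot\|_n$.

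### 3.2. The threshold

Set $M_*=\log n/\log\bar D$ and $\mu=\lceil M_*\rceil$. From now on $W$ is independent of the sample, and $\tau$ is an independent uniform time in $[0,T]$.

**Theorem 3.2.** *Assume (A1) and let $M=M(n)$. All limits are in probability as $n\to\infty$.*

*(i) If $M\to\infty$ and $M-M_*\to-\infty$, then $\mathbb P(V-\varepsilon\le V_{n,M}\le V^{\rm b}+\varepsilon)\to1$ for every $\varepsilon>0$. If also $V=V^{\rm b}$, then*

$$
V_{n,M}\to V\qquad\text{and}\qquad\hat u_\tau(W)\to u^*_\tau(W).
$$

*(ii) Assume also (A2). There is $\kappa=\kappa(q)$ such that, if $M\ge M_*+\kappa\sqrt{M_*\log M_*}$, then*

$$
V_{n,M}\to V^{\rm pf}\qquad\text{and}\qquad\|\hat u-y\|_n\to0 .
$$

*(iii) Let $W$ be as in Proposition 2.1 with $H$ rational, and suppose that $y_0$ is not almost surely constant. There is $\kappa'=\kappa'(H)\ge\kappa$ such that, if $M_*+\kappa'\sqrt{M_*\log M_*}\le M\le2M_*$, then*

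$$
|\hat u_\tau(W)|\to\infty .
$$

The next three subsections prove the three parts in turn.

### 3.3. Convergence below the threshold

The first lemma is a version of the density results in [8, 9].

**Lemma 3.3.** *Every bounded $u\in\mathcal A$ is a limit of signature controls in $L^4(\mathbb P\otimes dt)$.*

*Proof.* The countably many variables $t$ and $\mathbb W_t^{d0^{k+1}}=\int_0^t(t-s)^kW^d_s\,ds/k!$ determine $(t,W_{\cdot\wedge t})$, so they generate its $\sigma$-field. They have exponential moments, since $e^{\lambda|W_t^d|}\le S_\lambda$. Hence polynomials in any finite number of them are dense in $L^4$ of their joint law. Martingale convergence and the shuffle identity finish the proof. ∎

Call a Borel function $\Psi(v,x)$, defined for $v\in L^2([0,T];[-\beta,\beta]^K)$, a *Lipschitz cost* if

$$
|\Psi(0,x)|\le\Gamma(x),\qquad|\Psi(v,x)-\Psi(v',x)|\le\Gamma(x)\|v-v'\|,\qquad\mathbb E\Gamma(W)^2<\infty .
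$$

**Lemma 3.4.** *Let $\Psi$ be a Lipschitz cost. Let $\mathcal V_n$ be linear spaces of $\mathbb R^K$-valued Borel functions of $(t,x)$, of dimension $d_n=o(n)$. Then*

$$
\mathbb E\sup_{v\in\mathcal V_n}\Big|\frac1n\sum_i\Psi([v(x_i)]_\beta,x_i)-\mathbb E\Psi([v(W)]_\beta,W)\Big|\to0 .
$$

*Proof.* A $d$-dimensional space of real functions, clipped to $[-\beta,\beta]$, has an $\varepsilon$-net of size at most $\varepsilon^{-Cd}$ in $L^2$ of any probability measure, for $\varepsilon<1/2$ [24, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]. Applying this in each coordinate gives such a net for $\{[v]_\beta:v\in\mathcal V_n\}$ in $\|\cdot\|_n$.

Symmetrise with random signs, and let $\Gamma_n^2=n^{-1}\sum_i\Gamma(x_i)^2$. Passing to the net changes the signed average by at most $\varepsilon\Gamma_n$. Given the sample, the sub-Gaussian maximal inequality bounds the expected maximum over the net by $C\Gamma_n\sqrt{d_n\log(1/\varepsilon)/n}$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

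*Proof of Theorem 3.2(i).* The functional $J$ is continuous on $L^4(\mathbb P\otimes dt)$. By Lemma 3.3, some fixed signature control has cost below $V^{\rm b}+\varepsilon/2$. The law of large numbers gives the upper bound.

For the lower bound, replace $Q$ by $Q^R=Q1_{\{\rho\le R\}}$. This defines $\mathcal J^R\le\mathcal J$ and a continuous functional $J^R$ on $\mathcal A$, with minimiser $u^R$ and value $V^R\le V$. The $u^R$ are bounded in $\mathcal A$. If $\bar u$ is a weak limit point as $R\to\infty$, then $J^{R_0}(\bar u)\le\lim_RV^R$ for every $R_0$. Monotone convergence gives $V^R\uparrow V$. Also

$$
\lambda_B\,\mathbb E\|u^*-u^R\|^2\le J^R(u^*)-V^R\le V-V^R. \tag{3.3}
$$

Fix $R$ and put $\xi=(B+Q^R)u^R+g\in L^2(\mathbb P\otimes dt)$. By optimality, $\xi$ is orthogonal to $\mathcal A$. Expanding $\mathcal J^R$ at $u^R$ and using the law of large numbers,

$$
V_{n,M}\ge V^R+2(\xi,\hat u)_n+\lambda_B\|\hat u-u^R\|_n^2+o_{\mathbb P}(1). \tag{3.4}
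$$

We claim that $(\xi,\hat u)_n\to0$. Comparison with the zero control gives $\lambda_B\|\hat u\|_n\le2\|g\|_n$, so $\|\hat u\|_n$ is bounded in probability. The space $(T^M)^K$ has dimension $o(n)$. Lemma 3.4 with $\Psi(v,x)=(\xi(x),v)$ therefore gives $(\xi,[\hat u]_\beta)_n\to0$ for each $\beta$. Since $|\hat u-[\hat u]_\beta|\le\min(|\hat u|,|\hat u|^2/\beta)$,

$$
|(\xi,\hat u-[\hat u]_\beta)_n|\le\|\xi1_{\{|\xi|>\sqrt\beta\}}\|_n\|\hat u\|_n+\beta^{-1/2}\|\hat u\|_n^2 .
$$

Letting $n\to\infty$ and then $\beta\to\infty$ proves the claim. The lower bound follows from (3.4) as $R\to\infty$.

If $V=V^{\rm b}$, then (3.3) and (3.4) give $\|\hat u-u^*\|_n\to0$. Lemma 3.4 with $\Psi(v,x)=\|v-[u^*(x)]_\beta\|$ shows that $\mathbb E\|[\hat u(W)]_\beta-[u^*(W)]_\beta\|\to0$ for every $\beta$. This implies the last assertion. ∎

### 3.4. Perfect foresight above the threshold

We first produce tensors that almost vanish on prescribed pieces of the sample. A *piece* is a function $t\mapsto\mathbb W_{s,t}(x_j)$ on a subinterval of $[0,T]$, with $s$ and $j$ fixed.

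**Lemma 3.5.** *Let $L,r$ be positive integers with $\bar D^r>r(L+1)$, and take at most $\bar D^{L-2r}$ pieces. There is a unit tensor $\gamma$, depending measurably on these pieces only, such that on each of them*

$$
|\langle\gamma,\mathbb W_{s,t}(x_j)\rangle|\le e^T\bar D^{-r^2}S_1(x_j).
$$

*It has a deterministic type $(L+r+1,\nu)$, and all its words begin with the letter $1$.*

*Proof.* Among the words $1\,w\,0^r$ with $|w|=L$, at least $\bar D^L/(L+1)$ have the same number of noise letters. Let $\gamma$ lie in their span. On each piece, $f(t)=\langle\gamma,\mathbb W_{s,t}(x_j)\rangle$ is $C^r$, because differentiation removes a final time letter. If $\gamma$ is a unit tensor, then $|f^{(r)}|\le S_1(x_j)$.

Divide each piece into $\bar D^r$ equal intervals. Require $f,f',\dots,f^{(r-1)}$ to vanish at their left endpoints. These are at most $r\bar D^{L-r}<\bar D^L/(L+1)$ linear conditions, so Gaussian elimination selects a unit solution. Taylor's formula gives $|f|\le S_1(x_j)(T\bar D^{-r})^r/r!$. ∎

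Next we show that a tensor chosen from outside an interval cannot be too small across it.

**Lemma 3.6.** *Assume (A2). Fix $\Lambda\ge1$, and set $C_1=2q(\Lambda+2)+5$ and $\eta=\mu^{-C_1\mu}$. Let $[a,b]\subset[0,T]$ have length at least $\mu^{-\Lambda}$. Let $\ell$ be a unit tensor of deterministic type $(m,\nu)$, with $m\le2\mu$, whose words all end in a noise letter. Suppose that $\ell$ is a Borel function of the increments of $W$ on $[0,a]$ and on $[b,T]$. Then, for $\mu\ge\max(5,\bar D)$,*

$$
\mathbb P\big(|\langle\ell,\mathbb W_{a,b}\rangle|\le\eta\big)\le C/\mu,
$$

*with $C$ independent of $\ell,a,b$.*

*Proof.* *Step 1: a smooth path on which $\ell$ is not small.* For smooth $h$, let $\Pi(h)$ be the pairing of $\ell$ with the signature of $(t,h_t)$ over $[a,b]$. With $t_0=a$ and $\Delta_i=t_i-t_{i-1}$,

$$
\Pi(h)=\sum_{e\in\{1,\dots,D\}^\nu}\int_{a<t_1<\dots<t_\nu<b}f_e(\Delta)\prod_{i=1}^\nu\dot h^{e_i}(t_i)\,dt,\qquad
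f_e(\Delta)=\sum_k\ell^{0^{k_1}e_1\cdots0^{k_\nu}e_\nu}\prod_{i=1}^\nu\frac{\Delta_i^{k_i}}{k_i!}.
$$

Each $f_e$ is homogeneous of degree $m-\nu$. Fix a word $w=0^{k_1}e_1\cdots0^{k_\nu}e_\nu$ with $|\ell^w|\ge\bar D^{-m/2}$.

Put $\delta=(b-a)/(m+1)$, so that $\delta/2\ge\mu^{-\Lambda-2}$. Let $\varphi$ be a fixed smooth probability density, rescaled to have support in $(-\delta/2,\delta/2)$. For integers $0\le j_i\le k_i$, put $s_i=a+\delta\sum_{l\le i}(1+j_l)$. The bumps $\varphi(\cdot-s_i)$ have disjoint, ordered supports in $(a,b)$. For signs $\epsilon_i$, define $h_{j,\epsilon}$ by

$$
h_{j,\epsilon}(0)=0,\qquad\dot h_{j,\epsilon}=\sum_{i=1}^\nu\epsilon_i\,\varphi(\cdot-s_i)\,\mathbf e_{e_i},
$$

where $\mathbf e_d$ is the $d$-th basis vector.

The quantity $\Pi(h_{j,\epsilon})$ is homogeneous of degree $\nu$ in $\epsilon$. Averaging it against $\epsilon_1\cdots\epsilon_\nu$ keeps only the term in which each bump is used once. With $z_0=0$, this term is

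$$
F(j)=\int f_e\big((\delta(1+j_i)+z_i-z_{i-1})_{i\le\nu}\big)\prod_i\varphi(z_i)\,dz .
$$

It is a polynomial in $j$ with top-degree part $f_e(\delta j)$. Its mixed forward difference of order $(k_1,\dots,k_\nu)$ at zero therefore equals $\delta^{m-\nu}\ell^w$. The absolute values of the weights in this difference sum to $2^{m-\nu}$. Hence one of the paths $h=h_{j,\epsilon}$ satisfies

$$
|\Pi(h)|\ge(\delta/2)^{m-\nu}\bar D^{-m/2},\qquad\|h\|_{C^q}\le C\mu^{q(\Lambda+2)}. \tag{3.5}
$$

Select it measurably from $\ell$. It ranges over a finite deterministic family.

*Step 2: anti-concentration along $h$.* Fix a member $h$ of this family and write $W=W'+\zeta h$. Since $\dot h$ vanishes outside $(a,b)$, both $\ell$ and the event that $h$ is selected are functions of $W'$.

Given $W'$, the pairing of $\ell$ with each interpolated signature over $[a,b]$ is a polynomial in $\zeta$ of degree at most $\nu$. Its coefficient of $\zeta^\nu$ tends to $\Pi(h)$. By Fubini's theorem these polynomials converge on a set of positive Lebesgue measure, so their coefficients converge. Thus $\langle\ell,\mathbb W_{a,b}\rangle=P(\zeta)$ almost surely, where $P$ depends only on $W'$ and has coefficient $\Pi(h)$ in degree $\nu$.

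Suppose that $h$ is selected, and let $\varepsilon=\mu^{-q(\Lambda+2)-2}$. If $|P(\zeta)|\le|\Pi(h)|\varepsilon^\nu$, then $\zeta$ is within $\varepsilon$ of a complex root of $P$. By (A2) and (3.5), this has conditional probability at most $2\nu\varepsilon c_0\|h\|_{C^q}\le C/\mu$. Also $|\Pi(h)|\varepsilon^\nu\ge\varepsilon^m\bar D^{-m/2}\ge\eta$. Summing over the disjoint selection events proves the lemma. ∎

A qualitative form of this argument identifies (3.2) with the inner limit in [1]. See [5] for related linear independence results.

**Lemma 3.7.** *Under (A2), almost surely no nonzero $\ell\in T^M$ has $\langle\ell,\mathbb W_t\rangle=0$ for all $t$. Consequently, (3.2) has a unique minimiser. If the state tensor is truncated, the minimum and minimiser converge almost surely to $V_{n,M}$ and $\hat{\mathtt u}$ as the state truncation level tends to infinity.*

*Proof.* Let $\mathcal K_a\subset T^M$ be the space of tensors whose pairing vanishes on $[0,a]$. It suffices to show that $\mathcal K_b\ne\mathcal K_a$ almost surely on $\{\mathcal K_a\ne0\}$ whenever $a<b$, and to repeat this on $\dim T^M$ consecutive intervals.

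Select $0\ne\ell\in\mathcal K_a$ measurably from the path up to $a$. By Chen's identity, $\langle\ell,\mathbb W_t\rangle=\langle\ell',\mathbb W_{a,t}\rangle$ with $\ell'\ne0$. Let $\nu$ be the largest number of noise letters in a word of $\ell'$. If $\nu=0$, the pairing is a nonzero polynomial in $t$.

Otherwise form the kernels $f_e$ of the words with $\nu$ noise letters, now with the extra variable $\Delta_{\nu+1}=t-t_\nu$. One of them is a nonzero polynomial, so it is nonzero at some rational times $a<t_1<\dots<t_\nu<t<b$. Narrow bumps at the $t_i$ and averaging over signs give a path $h$, from a countable family, on which this part of $\ell'$ does not vanish. As in Step 2 above, $\langle\ell',\mathbb W_{a,t}\rangle$ is a nonconstant polynomial in $\zeta$, so it is almost surely nonzero.

The criterion in (3.2) is therefore strictly convex. The truncated criteria are quadratic polynomials that converge to it pointwise by (A1). Their coefficients, minima and minimisers converge as well. ∎

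We now construct a step function on a single sample path.

**Proposition 3.8.** *Assume (A2) and fix $\Lambda\ge1$. There is $\kappa_0=\kappa_0(q,\Lambda)$ such that the following holds for large $n$. Let $0<a<b<T$ with $a\ge\mu^{-\Lambda}$ and $b-a\ge\mu^{-\Lambda}$. There are a set $\mathcal I\subset\{1,\dots,n\}$ and tensors $(\phi_i)_{i\in\mathcal I}$ of level at most $\mu+\kappa_0\sqrt{\mu\log\mu}$, all depending on the sample, such that $\mathbb P(i\notin\mathcal I)\le C/\mu$ for each $i$. For $i\in\mathcal I$ and all $j,t$,*

$$
\big|\langle\phi_i,\mathbb W_t(x_j)\rangle-1_{\{j=i\}}1_{\{t\ge b\}}\big|\le n^{-3},
$$

*except when $j=i$ and $a<t<b$, in which case $|\langle\phi_i,\mathbb W_t(x_i)\rangle|\le2$.*

*Proof.* Take $C_1$ and $\eta$ from Lemma 3.6. Set $r=\lceil\sqrt{8C_1\mu\log\mu}\,\rceil$ and $\theta=e^Tn^2\bar D^{-r^2}$. Since $\bar D\ge2$ and $8\log2>5$, we have $\theta\le e^Tn^2\eta^5$. The event $\Omega_0=\{\max_jS_1(x_j)\le n^2\}$ has probability at least $1-C/n$.

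*Step 1: four tensors.* Fix $i$. Apply Lemma 3.5 with $L=\mu+2r$ to obtain $\gamma_1$, and with $L=2r$ to obtain $\gamma_2,\gamma_3,\gamma_4$. Choose the pieces so that, on $\Omega_0$,

$$
\begin{aligned}
|\langle\gamma_1,\mathbb W_{0,t}(x_j)\rangle|&\le\theta&&\text{for }j\ne i,\ t\in[0,T],\\
|\langle\gamma_2,\mathbb W_{a,t}(x_i)\rangle|&\le\theta&&\text{for }t\in[a,T],\\
|\langle\gamma_3,\mathbb W_{a,t}(x_i)\rangle|&\le\theta&&\text{for }t\in[0,a],\\
|\langle\gamma_4,\mathbb W_{b,t}(x_i)\rangle|&\le\theta&&\text{for }t\in[b,T].
\end{aligned}
$$

Let $(c_1,c_2,c_3,c_4)=(0,a,a,b)$. For an arbitrary path $x$, define

$$
g_l(t,x)=\langle\gamma_l,\mathbb W_{c_l,0}(x_i)\otimes\mathbb W_t(x)\rangle,\qquad
Y_t(x)=\int_0^tg_1g_2\,ds,\qquad Z_t(x)=\int_0^t(g_3g_4)^2\,ds .
$$

These are linear functionals of $\mathbb W_t(x)$. The product $Y_tZ_t$ has level at most $(\mu+6r+3)+(12r+5)$. This meets the stated bound with $\kappa_0=19\sqrt{8C_1}$.

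*Step 2: lower bounds on $x_i$.* By Chen's identity, $g_l(t,x_i)=\langle\gamma_l,\mathbb W_{c_l,t}(x_i)\rangle$. By (2.1) and the Cauchy–Schwarz inequality,

$$
Y_a(x_i)=\langle\gamma_1\otimes0\otimes\gamma_2^\dagger,\mathbb W_{0,a}(x_i)\rangle,\qquad
Z_b(x_i)\ge T^{-1}\langle\gamma_3\otimes0\otimes\gamma_4^\dagger,\mathbb W_{a,b}(x_i)\rangle^2 .
$$

Both concatenations are unit tensors, because their factors are homogeneous unit tensors. They have deterministic types and length at most $2\mu$ for large $n$, and their words end in the letter $1$. Given the other sample paths, the first depends only on increments of $x_i$ outside $(0,a)$. The second depends only on increments outside $(a,b)$.

Put $i$ in $\mathcal I$ when $\Omega_0$ holds, $|Y_a(x_i)|\ge\eta$ and $Z_b(x_i)\ge\eta^2/T$. Lemma 3.6 gives $\mathbb P(i\notin\mathcal I)\le C/\mu$.

*Step 3: normalisation.* For $i\in\mathcal I$, let $\bar Y=Y/Y_a(x_i)$ and $\bar Z=Z/Z_b(x_i)$, and let $\phi_i$ be the tensor of $\bar Y\bar Z$. On every sample path $|g_l|\le n^4$. Hence $|\bar Y|$ and $\bar Z$ are at most $\Xi=Cn^{16}\eta^{-2}$. The four bounds of Step 1 give, in order,

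$$
\begin{aligned}
|\bar Y_t(x_j)|&\le\Xi\theta\quad(j\ne i),&\qquad|\bar Y_t(x_i)-1|&\le\Xi\theta\quad(t\ge a),\\
\bar Z_t(x_i)&\le\Xi\theta\quad(t\le a),&|\bar Z_t(x_i)-1|&\le\Xi\theta\quad(t\ge b).
\end{aligned}
$$

Also $0\le\bar Z_t(x_i)\le1$ for $t\le b$, by monotonicity. All errors in the product are therefore at most $3\Xi^2\theta\le Cn^{34}\eta$. Since $n\le\bar D^\mu$ and $\eta=\mu^{-C_1\mu}$, this is below $n^{-3}$ for large $n$. ∎

**Theorem 3.9.** *Assume (A1) and (A2). Let $\kappa=\kappa_0(q,1)+1$ and $M\ge M_*+\kappa\sqrt{M_*\log M_*}$. Let $f(x)\in L^2([0,T];\mathbb R^K)$ and $\Gamma(x)\ge1$ be Borel functions of the whole path with $\mathbb E[\Gamma(1+\|f\|^2)]<\infty$. Then, in probability,*

$$
\min_{\mathtt u\in(T^M)^K}\frac1n\sum_{j=1}^n\Gamma(x_j)\|u(x_j)-f(x_j)\|^2\to0 .
$$

*Proof.* Fix $k$, and let $p(x)$ be the orthogonal projection of $f(x)$ onto polynomials in $t$ of degree at most $k$. Then $\sup_t|p_t|\le C_k\|f\|$. Fix $b\in(0,T)$, apply Proposition 3.8 with $a=b/2$ and $\Lambda=1$, and set

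$$
u_t(x)=\sum_{i\in\mathcal I}p_t(x_i)\langle\phi_i,\mathbb W_t(x)\rangle .
$$

For large $n$, this is a signature control of level at most $M$. For every $j$,

$$
\|u(x_j)-p(x_j)\|\le\big(3C_k\sqrt b+1_{\{j\notin\mathcal I\}}\big)\|f(x_j)\|+n^{-3}\sum_i\|f(x_i)\| .
$$

The indices outside $\mathcal I$ contribute $o_{\mathbb P}(1)$ to the weighted average, because $\Gamma\|f\|^2$ is integrable and $\max_j\mathbb P(j\notin\mathcal I)\to0$. By the law of large numbers, the minimum is at most

$$
C\,\mathbb E[\Gamma\|f-p\|^2]+C\,C_k^2\,b\,\mathbb E[\Gamma\|f\|^2]+o_{\mathbb P}(1).
$$

Choose $k$ large and then $b$ small. ∎

*Proof of Theorem 3.2(ii).* By (3.1),

$$
\lambda_B\|\hat u-y\|_n^2\le V_{n,M}-\frac1n\sum_j\mathcal J(y(x_j),x_j)\le\min_{\mathtt u}\frac Cn\sum_j\rho(x_j)\|u(x_j)-y(x_j)\|^2 .
$$

The right side tends to zero by Theorem 3.9. The sample average in the middle tends to $V^{\rm pf}$. ∎

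### 3.5. Divergence on a new path

We show that the minimiser already anticipates at times of order $\mu^{-\Lambda}$. Only long words can achieve this, and by scaling they become very large at later times.

We use the Carbery–Wright inequality [6]. If $F\ne0$ is a polynomial of degree at most $m$ in Gaussian variables, or a limit in probability of such polynomials, then

$$
\mathbb P(|F|\le\varepsilon\|F\|_{L^2})\le Cm\,\varepsilon^{1/m} \tag{3.6}
$$

with an absolute constant $C$.

*Proof of Theorem 3.2(iii).* Let $k$ be the denominator of $H$. Put $\Lambda=4(4k+6)/H$, $a=\mu^{-\Lambda}$ and $\kappa'=\kappa_0(2,3\Lambda)+1$.

Give each time letter weight $1$ and each noise letter weight $H$. Decompose $\mathtt u=\sum_p\mathtt u_p$ by total weight $p\in\{0,1/k,\dots,2\mu\}$. Set $F_p=\langle\mathtt u_p,\mathbb W_T\rangle$ and $\mathcal N(\mathtt u)=\max_p\|F_p\|_{L^2}$. By self-similarity, for each $t$,

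$$
(\langle\mathtt u_p,\mathbb W_t\rangle)_p\quad\text{has the law of}\quad((t/T)^pF_p)_p. \tag{3.7}
$$

*Step 1: $u_\tau(W)$ is rarely much smaller than $\mathcal N$.* Fix a deterministic $\mathtt u$ with $\mathcal N=\mathcal N(\mathtt u)>0$, attained at $p_*$. The polynomial

$$
P(z)=\sum_pz^{kp}\,\mathbb E[F_p\cdot F_{p_*}]/\mathcal N
$$

has degree at most $2k\mu$, and one of its coefficients equals $\mathcal N$. By (3.7), $\|u_t\|_{L^2}\ge|P(z)|$ for $z=(t/T)^{1/k}$.

Write $P(z)=c\prod_l(z-z_l)$, so that $\mathcal N\le|c|\prod_l(1+|z_l|)$. Outside a set of times of measure $O(1/\mu)$, the point $z$ is at distance at least $\mu^{-2}$ from all roots. Then $|z-z_l|\ge(1+|z_l|)/(3\mu^2)$, and so $|P(z)|\ge\mathcal N(3\mu^2)^{-2k\mu}$. Apply (3.6), with $m=2\mu$ and $\varepsilon=\mu^{-4\mu}$, to the coordinate of $u_t$ with the largest $L^2$-norm. For large $n$, uniformly in $\mathtt u$,

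$$
\mathbb P\big(|u_\tau(W)|\le\mathcal N(\mathtt u)\,\mu^{-(4k+5)\mu}\big)\le C/\mu .
$$

It remains to prove that the event $\mathcal E=\{\mathcal N(\hat{\mathtt u})\le\mu^{(4k+6)\mu}\}$ has probability tending to zero.

*Step 2: $\hat u$ anticipates on $[a,2a]$.* Write $\mathrm{av}(v)=a^{-1}\int_a^{2a}v_t\,dt$, $e_j=\hat u(x_j)-y(x_j)$ and $\rho_j=\rho(x_j)$. By (3.1) and optimality, every signature control $v$ of level $M$ satisfies

$$
\sum_j\big((B+Q(x_j))e_j,v(x_j)\big)=0 .
$$

Apply Proposition 3.8, with exponent $3\Lambda$, to the intervals $[a-a^3,a]$ and $[2a,2a+a^3]$. For $i$ in both index sets, let $v$ be the difference of the two step functionals, placed in any one coordinate. On $x_i$ this difference is within $Ca^{3/2}$ of $1_{[a,2a]}$ in $L^2[0,T]$. On the other sample paths it is at most $2n^{-3}$.

We also have $\sup_t|(Q(x_i)e_i)_t|\le C\rho_i\|e_i\|$, and $|B(t)-B(0)|\le Ca$ on $[a,2a]$. Dividing the optimality condition by $a$ and inverting $B(0)$ gives

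$$
|\mathrm{av}(e_i)|\le C\rho_i\|e_i\|+\frac{C}{an^3}\sum_j\rho_j\|e_j\| .
$$

By part (ii) and the Cauchy–Schwarz inequality, $n^{-1}\sum_j\rho_j\|e_j\|\to0$. The excluded indices form a vanishing fraction, and $y$ is continuous at zero. Hence, in probability,

$$
\frac1n\sum_i\min\big(1,|\mathrm{av}(\hat u(x_i))-y_0(x_i)|\big)\to0. \tag{3.8}
$$

*Step 3: on $\mathcal E$, the words of large weight contribute nothing.* Split $\hat u=u'+u''$, where $u''$ contains the weights $p\ge H\mu/2$. Words in $u'$ have length below $\mu/2$. Hold the coefficients fixed and evaluate on the independent path $W$. On $\mathcal E$, (3.7) gives

$$
\|\mathrm{av}(u''(W))\|_{L^2}\le(2k\mu+1)(2a/T)^{H\mu/2}\mu^{(4k+6)\mu}\le C^\mu\mu^{-(4k+6)\mu}.
$$

To transfer this bound to the sample, let $(\psi_l)$ be an orthonormal basis of $\{\mathrm{av}(\langle\ell,\mathbb W\rangle):\ell\in T^M\}\subset L^2(\mathbb P)$. It has at most $\bar D^{M+1}$ elements. By Markov's inequality, with probability at least $1-1/n$,

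$$
\max_i\sum_l\psi_l(x_i)^2\le n^2\bar D^{M+1}\le C^\mu .
$$

On the intersection of this event with $\mathcal E$, the Cauchy–Schwarz inequality gives $\max_i|\mathrm{av}(u''(x_i))|=o(1)$. So on $\mathcal E$, (3.8) also holds with $u'$ in place of $\hat u$.

*Step 4: short words cannot anticipate.* Choose $\beta$ so that $U=[y_0]_\beta$ is not almost surely constant. Let $(\mathcal F_t)$ be the filtration of $W$. The field $\mathcal F_{0+}$ is trivial, because $W$ is adapted to a Brownian filtration [12]. Every integrable $\mathcal F_{2a}$-measurable $U'$ satisfies

$$
\mathbb E|U-U'|\ge\tfrac12\mathbb E\big|U-\mathbb E[U\mid\mathcal F_{2a}]\big|,
$$

and the right side tends to $\tfrac12\mathbb E|U-\mathbb EU|>0$.

The variables $\mathrm{av}(v)$, for signature controls $v$ of level at most $\mu/2$, are $\mathcal F_{2a}$-measurable and form a space of dimension $O(\sqrt n)$. Regard them as processes constant in time, and apply Lemma 3.4 with $\Psi(v,x)=\|v-U(x)\|$. With probability tending to one, $n^{-1}\sum_i|[\mathrm{av}(u'(x_i))]_\beta-U(x_i)|$ is bounded below by a positive constant. Together with Step 3, this gives $\mathbb P(\mathcal E)\to0$. ∎

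### 3.6. Beyond linear-quadratic costs

Neither Lemma 3.4 nor Theorem 3.9 uses the LQ structure. Let $\Psi$ be a Lipschitz cost for controls with values in $[-1,1]^K$. An example is a Lipschitz running and terminal cost for $dX_t=b(X_t,v_t)\,dt+dW_t$ with $b$ Lipschitz. Define

$$
U_{n,M}=\inf_{\mathtt u\in(T^M)^K}\frac1n\sum_i\Psi([u(x_i)]_1,x_i).
$$

**Theorem 3.10.** *Assume (A1). If $M\to\infty$ and $M-M_*\to-\infty$, then $U_{n,M}\to\inf_{u\in\mathcal A}\mathbb E\Psi([u]_1,W)$ in probability. If instead (A2) also holds and $M\ge M_*+\kappa\sqrt{M_*\log M_*}$, then $U_{n,M}\to\mathbb E\inf_v\Psi(v,W)$ in probability.*

*Proof.* In the first regime, Lemma 3.4 replaces the sample average by the expectation, uniformly in $\mathtt u$. Lemma 3.3 then identifies the limit of the infima.

In the second regime, the law of large numbers for $\inf_v\Psi(v,x_i)$ gives the lower bound. By separability there is a Borel $\varepsilon$-minimiser $f(x)$ of $\Psi(\cdot,x)$. Theorem 3.9 gives signature controls with $\|[u]_1-f\|_n\le\|u-f\|_n\to0$. The Lipschitz bound and the Cauchy–Schwarz inequality give the upper bound up to $\varepsilon$, which is arbitrary. ∎

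## 4. An explicit example

Take $N=K=D=1$, a Brownian motion $W$, the dynamics $dX_t=v_t\,dt+dW_t$ with $X_0=0$, and the cost $\int_0^Tv_t^2\,dt+X_T^2$. The Riccati solution is $1/(1+T-t)$, so $V=\log(1+T)$. The perfect-foresight control is $y_t=-W_T/(1+T)$, so $V^{\rm pf}=T/(1+T)$. All parts of Theorem 3.2 apply, with $M_*=\log_2n$. In probability,

$$
V_{n,M}\to
\begin{cases}
\log(1+T)&\text{if }M\to\infty\text{ and }2^M=o(n),\\[2pt]
T/(1+T)&\text{if }2^M\ge n^{1+\varepsilon}\text{ for some fixed }\varepsilon>0.
\end{cases}
$$

For $n^{1+\varepsilon}\le2^M\le n^2$, the scheme thus asymptotically reports a cost that no admissible control achieves, while the control it returns diverges on a new path.

The fractional experiment of [1] has $D=1$, $n=10^4$ and $M\le3$, well below $M_*\approx13.3$. Our results are asymptotic and do not give error bounds at these particular values.
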